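\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Avg}{\operatorname{Avg}}

\title{Multilevel Variance Reduced Local SGD\\ with Optimal Communication Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance Reduced Local SGD attains the rate $O(1/\sqrt{NT})$ for smooth non-convex problems with non-identical data on $N$ workers, when each worker computes $T$ stochastic gradients and communicates $O(N^{3/2}T^{1/2})$ times. Under the same assumptions, later methods need $O(N^{1/2}T^{1/2})$ communications per worker if everyone joins every round, and $O(N^{1/6}T^{1/2})$ on average if workers are sampled. We propose a method with sampled workers, MVRL-SGD, which needs only $O(T^{1/2})$, and we prove that this is optimal. More generally, we determine the minimax number of communication rounds up to absolute constants, jointly in the number of workers, the number sampled per round, the local computation, the noise level and the Hessian dissimilarity. The lower bound holds for all randomized algorithms. It also shows that a linear speedup in elapsed time requires $\Omega(N^{1/2}T^{1/2})$ rounds even when the data are identical.
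\end{abstract}

\section{Introduction}
When a model is trained on many machines, exchanging a vector often costs far more than computing a stochastic gradient. A distributed method therefore has two goals. It should have a \emph{linear speedup}: $N$ workers that compute $T$ gradients each should reach the error $O(1/\sqrt{NT})$ that one worker reaches with $NT$ gradients. It should also do so with as little communication as possible.

Local SGD \citep{stich} saves communication by letting each worker take $k$ steps between exchanges. It degrades in the \emph{non-identical case}, where the workers have different data distributions. \citet{liang} addressed this with Variance Reduced Local SGD (VRL-SGD), in which a worker subtracts an estimate of the gap between its own gradient and the global one. Their main theorem assumes only smooth local objectives and bounded variance within each worker. It yields a linear speedup with $O(N^{3/2}T^{1/2})$ communications per worker.

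The best later guarantee that we know under these assumptions is that of SCAFFOLD-M \citep{cheng}. With $R$ rounds, $S$ sampled workers per round, smoothness $L$, variance $\sigma^2$ and initial gap $D$, it reads
\begin{equation}\label{eq:old}
\E\|\nabla f(\hat x)\|^2\lesssim \sqrt{\frac{LD\sigma^2}{SkR}}+\frac{LD}{R}\Big(1+\frac{N^{2/3}}{S}\Big).
\end{equation}
The exponent $2/3$ is known to improve to $1/2$ if gradients are exact or if every sample loss is smooth. The methods that achieve this add up many gradient differences. Under bounded variance alone, each difference brings new noise, and the linear speedup is lost.

In this paper we obtain the exponent $1/2$ with no extra assumption, and we prove a matching lower bound in every parameter. Our contributions are as follows.
\begin{itemize}
\item We propose Multilevel Variance Reduced Local SGD (MVRL-SGD). It replaces $N^{2/3}$ by $N^{1/2}$ in \eqref{eq:old}. Consequently, the rate $O(1/\sqrt{NT})$ costs each worker $O(T)$ gradients and $O(T^{1/2})$ communications on average, whatever $N$ is.
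\item Let $\delta\le 2L$ be the Hessian dissimilarity of the workers. We show that for $R\gtrsim N/S$ the minimax error is of order $\min\{LD,\mathcal E(R)\}$, where
\begin{equation}\label{eq:rate}
\mathcal E(R)=\frac{LD}{kR}+\frac{\delta D}{R}\Big(1+\frac{\sqrt N}{S}\Big)+\sqrt{\frac{LD\sigma^2}{SkR}}+\min\Big\{\frac{LD}{R},\sqrt{\frac{LD\sigma^2}{kR}}\Big\}.
\end{equation}
MVRL-SGD attains it, and no randomized algorithm does better. No logarithmic factor is lost on either side.
\item The case $S=N$ settles the fully synchronous model of \citet{liang}. There, $\Theta(N^{1/2}T^{1/2})$ rounds are necessary and sufficient for a linear speedup, in the identical case as well as the non-identical one.
\end{itemize}

\section{Related Work}
SCAFFOLD \citep{scaffold} uses a correction similar to that of VRL-SGD and allows sampled workers. Its rate is \eqref{eq:old} with $(N/S)^{2/3}$ in place of $1+N^{2/3}/S$. \citet{cheng} obtain \eqref{eq:old} by adding momentum. Their variant SCAFFOLD-M-VR has the factor $1+\sqrt N/S$, but it requires smooth sample losses and evaluates one sample at two points. Table~\ref{tab} converts these rates into communications per worker.

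\begin{table}[t]
\centering\small
\caption{Average number of communications per worker that suffices for error $O(1/\sqrt{NT})$ with $O(T)$ stochastic gradients per worker on average. Here $L,D,\sigma$ are fixed and $T$ is large.}\label{tab}
\begin{tabular}{lccc}
\toprule
Method & Workers per round & Communications & Extra assumption\\
\midrule
Local SGD \citep{yu} & $N$ & $O(N^{3/4}T^{3/4})$ & bounded gradients\\
VRL-SGD \citep{liang} & $N$ & $O(N^{3/2}T^{1/2})$ & none\\
SCAFFOLD \citep{scaffold} & $N$ & $O(N^{1/2}T^{1/2})$ & none\\
 & $1$ & $O(N^{1/6}T^{1/2})$ & none\\
SCAFFOLD-M \citep{cheng} & $N^{2/3}$ & $O(N^{1/6}T^{1/2})$ & none\\
SCAFFOLD-M-VR \citep{cheng} & $N^{1/2}$ & $O(T^{1/2})$ & smooth sample losses\\
\midrule
This paper & $N^{1/2}$ & $O(T^{1/2})$ & none\\
Lower bound & any & $\Omega(T^{1/2})$ & \\
\bottomrule
\end{tabular}
\end{table}

A second line of work exploits similar Hessians. \citet{murata} and \citet{patel} let a single worker take the local steps, under smoothness conditions on the stochastic gradients. \citet{jiang} treat sampled workers with exact gradients. \citet{tovmasyan} obtain linear dependence on $\delta$ under bounded variance when all workers join every round, and their results for sampled workers use exact gradients. Our local phase follows these works. We do not claim novelty for the upper bound when $S=N$ or $\sigma=0$. Its new content is the case in which worker sampling and gradient noise are both present.

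Our gradient estimator builds on the recursive differences of SARAH and SPIDER \citep{sarah,spider} and on the table of SAGA \citep{saga}. \citet{jiang} also combine these two devices. Arranging the differences in a binary tree is an idea from private optimization \citep{asi,arora}, and level-dependent sample sizes are familiar from multilevel Monte Carlo \citep{giles}. We add an allocation that controls the two sources of error from opposite ends of the tree.

As for lower bounds, \citet{carmon} and \citet{arjevani} settle the single-machine problem, and \citet{patel} prove a $\delta D/R$ bound for zero-respecting distributed algorithms. For convex objectives and identical data, \citet{woodworth} show that the better of minibatching and working alone is optimal up to logarithmic factors. Related non-convex results, also up to logarithmic factors, are known in time-complexity models \citep{tyurin24,tyurin26}. \citet{wang} studies capped participation for strongly convex problems, and gives the hidden-worker argument that we use for the term $N/S$.

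Closest to our lower bound is the work of \citet{peng}, who prove the $\sqrt N$ lower bound for finite sums with individually smooth components. Our functions $F_a$ in Appendix~\ref{app:hard} have the form of their gated chain, with different hidden vectors. We add sample losses whose noise does not grow with the length of the chain, and a count of the progress made in one round.

\section{Preliminary}
\subsection{Problem definition}
A server and $N\ge2$ workers seek a stationary point of
\[
f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\E_{\xi\sim\mathcal D_i}f_i(x,\xi),\qquad x\in\mathbb R^d .
\]
In the \emph{identical case} all workers share one loss and one distribution.

In each \emph{round} the server selects at most $S$ workers, where $1\le S\le N$, and sends them messages. Each selected worker evaluates at most $k\ge 1$ of its own stochastic gradients, at adaptively chosen points, and replies. This counts as one \emph{communication} for that worker. After $R$ rounds the server outputs $\hat x$. The algorithm has \emph{error} $\epsilon$ if $\E\|\nabla f(\hat x)\|^2\le\epsilon$ on every admissible instance, in every dimension.

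Algorithms may be randomized, may keep memory and know all problem parameters. They access the losses only through stochastic gradients. The model of \citet{liang} is $S=N$ and $T=kR$.

\subsection{Notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, and $[n]=\{1,\dots,n\}$.
\item $\lesssim$ and $\gtrsim$ hide absolute constants only. We set $a/0=\infty$ for $a>0$.
\item $h_i=f_i-f$.
\item $G_i(x;b)$ is the mean of $b$ fresh stochastic gradients of worker $i$ at $x$. We write $G_i(x)=G_i(x;\kappa)$, where $\kappa=\max\{1,\lfloor k/2\rfloor\}\ge k/3$.
\item A \emph{cohort} is a uniformly random set of $S$ workers, drawn independently of the past.
\item $\Avg_n[Z_i]$ is obtained by drawing $n$ cohorts, asking every member $i$ of each cohort for a fresh copy of $Z_i$, and averaging the $nS$ replies.
\end{itemize}

\subsection{Assumptions}
\begin{assumption}\label{ass}~
\begin{itemize}
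\item[(1)] \textbf{Smoothness}: every $\nabla f_i$ is $L$-Lipschitz.
\item[(2)] \textbf{Bounded variance}: $\E\nabla f_i(x,\xi)=\nabla f_i(x)$ and $\E\|\nabla f_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i$ and $x$.
\item[(3)] \textbf{Independence}: each evaluation uses a new independent sample.
\end{itemize}
\end{assumption}
These are the assumptions of \citet{liang}. We start at $x^0=0$ and let $D>0$ be an upper bound on $f(x^0)-\inf f$. We also let $\delta\in[0,2L]$ be such that every $\nabla h_i$ is $\delta$-Lipschitz. This is no restriction, since $\delta=2L$ is always valid. Nothing is assumed about the size of $\nabla h_i$. Because $\|\nabla f(x^0)\|^2\le2LD$, only errors $\epsilon\le2LD$ are of interest.

\section{Algorithm}
\subsection{Multilevel Variance Reduced Local SGD}
MVRL-SGD maintains a model $x^t$, an estimate $g^t$ of $\nabla f(x^t)$, and estimates $\Delta_i$ of the deviations $\nabla h_i$. Fix $P=2^H$. An iteration $t$ is a \emph{root} if $P$ divides $t$. Otherwise its \emph{level} is the largest $\ell$ such that $2^\ell$ divides $t$, and its \emph{parent} is $t'=t-2^\ell$. There are three operations.
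\begin{enumerate}
\item At a root, the server estimates $\nabla f(x^t)$ anew, with the $\Delta_i$ as control variates. It then refreshes the $\Delta_i$.
\item At any other iteration, it adds an estimate of $\nabla f(x^t)-\nabla f(x^{t'})$ to $g^{t'}$.
\item In both cases, one worker then takes $\tau$ corrected local steps from $x^t$.
\end{enumerate}

\begin{algorithm}[t]
\caption{Multilevel Variance Reduced Local SGD (MVRL-SGD)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} learning rate $\gamma$ and positive integers $Q,\tau,b,P=2^H,n_*,n_0,\dots,n_{H-1}$.
\State \textbf{Warm-up:} collect $a_i=G_i(x^0)$ from all workers, $S$ at a time. Set $\Delta_i=a_i-\frac1N\sum_ja_j$.
\For{$t=0,\dots,Q-1$}
\If{$t$ is a root}
\State $g^t=\frac1N\sum_j\Delta_j+\Avg_{n_*}[G_i(x^t)-\Delta_i]$.
\State Draw $n_*$ new cohorts. When worker $i$ first appears in them, set $\Delta_i=G_i(x^t)-g^t$.
\Else
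\State $g^t=g^{t'}+\Avg_{n_\ell}[G_i(x^t)-G_i(x^{t'})]$, where $\ell$ is the level of $t$.
\EndIf
\State Set $y^{t,0}=x^t$, $v^{t,0}=g^t$ and $y^{t,1}=x^t-\gamma g^t$.
\If{$\tau\ge2$}
\State A uniformly random worker $i$ computes $c^t=G_i(x^t;b)$ and, for $s=1,\dots,\tau-1$,
\Statex \hspace{2.2cm}$v^{t,s}=G_i(y^{t,s};b)-c^t+g^t,\qquad y^{t,s+1}=y^{t,s}-\gamma v^{t,s}$.
\EndIf
\State $x^{t+1}=y^{t,\tau}$.
\EndFor
\State \textbf{Output:} $\hat x=y^{t,s}$, with $0\le t<Q$ and $0\le s<\tau$ drawn uniformly in advance.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the details. Each cohort takes one round, except that a difference takes two rounds when $k=1$. The local phase fits in one round if $\tau b\le k$, and needs no round if $\tau=1$. Every message consists of $O(1)$ vectors. After the warm-up, workers are sampled uniformly. SCAFFOLD-M likewise begins with a pass over all workers.

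The following heuristic explains the design. Take $\delta=2L$ and $\tau=1$, so that near error $\epsilon$ a step has length about $\sqrt\epsilon/L$. A difference of level $\ell$ then has variance about
\[
\underbrace{\frac{4^\ell\epsilon}{n_\ell S}}_{\text{choice of workers}}+\underbrace{\frac{\sigma^2}{n_\ell Sk}}_{\text{gradient noise}} .
\]
Each $g^t$ contains at most one difference per level, and level $\ell$ is computed once every $2^{\ell+1}$ iterations. The first error is therefore most expensive to reduce at high levels, and the second at low levels. We allow level $\ell$ a first error of order $2^{(\ell-H)/2}\epsilon$ and a second error of order $2^{-\ell/2}\epsilon$. Both errors and both costs then form geometric series.

\section{Theoretical Analysis}
For a target error $\epsilon$, put $B=1+\sigma^2/\epsilon$ and
\begin{equation}\label{eq:rounds}
\mathcal R(\epsilon)=\frac NS+\frac{\delta D}{\epsilon}\Big(1+\frac{\sqrt N}{S}\Big)+\frac{LD}{\epsilon}\Big(\min\Big\{1,\frac Bk\Big\}+\frac{B}{Sk}\Big).
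\end{equation}
The parameters of the local phase and the number of iterations are
\begin{equation}\label{eq:par1}
\gamma=\frac1{8L},\quad b=\lceil24B\rceil,\quad
\tau=\min\Big\{\max\Big\{1,\Big\lfloor\frac kb\Big\rfloor\Big\},\Big\lfloor\frac{2L}{\delta}\Big\rfloor\Big\},\quad
Q=\Big\lceil\frac{32LD}{\tau\epsilon}\Big\rceil .
\end{equation}
Write $\theta=\gamma\tau\delta\le1/4$ and $\beta=B/(S\kappa)$. Let $P$ be the largest power of two not exceeding $\min\{Q,\sqrt N/(4\theta)\}$, and set
\begin{equation}\label{eq:par2}
n_*=\Big\lceil\frac{4N}{S}+432\beta\Big\rceil,\qquad
n_\ell=\Big\lceil\frac{60\,\theta^2\sqrt P\,2^{3\ell/2}}{S}+168\,\beta\,2^{\ell/2}\Big\rceil .
\end{equation}

\begin{theorem}\label{thm:up}
Let Assumption~\ref{ass} hold and let $0<\epsilon\le2LD$. With the parameters \eqref{eq:par1}--\eqref{eq:par2}, Algorithm~\ref{alg} satisfies
\[
\E\|\nabla f(\hat x)\|^2=\frac1{Q\tau}\sum_{t=0}^{Q-1}\sum_{s=0}^{\tau-1}\E\|\nabla f(y^{t,s})\|^2\le\epsilon
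\]
and uses at most $C\mathcal R(\epsilon)$ rounds, where $C$ is an absolute constant.
\end{theorem}

The proof is in Appendices~\ref{app:est} and~\ref{app:up}. The next theorem, proved in Appendices~\ref{app:hard}--\ref{app:low}, shows that the bound cannot be improved. It allows adaptive selection of workers and messages of any size.

\begin{theorem}\label{thm:low}
There are absolute constants $c,c_0>0$ such that the following holds for all $N,S,k,L,D$, all $\sigma\ge0$, all $\delta\in[0,2L]$ and all $0<\epsilon\le c_0LD$. Every randomized algorithm with error $\epsilon$ uses at least $c\mathcal R(\epsilon)$ rounds. If error $\epsilon$ is required only in the identical case, the same holds with $\mathcal R(\epsilon)$ replaced by the last of its three summands.
\end{theorem}

Two corollaries follow. Their proofs are in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:rate}
Let $\mathcal E$ be as in \eqref{eq:rate}. For every $R\ge1$, any algorithm with $R$ rounds has worst-case error $\gtrsim\min\{LD,\mathcal E(R)\}$. In the identical case this holds with $\delta=0$. For $R\ge2CN/S$, either Algorithm~\ref{alg} or the trivial output $x^0$ has error $\lesssim\min\{LD,\mathcal E(R)\}$. In particular, for such $R$, Assumption~\ref{ass} alone gives
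\begin{equation}\label{eq:new}
\E\|\nabla f(\hat x)\|^2\lesssim\sqrt{\frac{LD\sigma^2}{SkR}}+\frac{LD}{R}\Big(1+\frac{\sqrt N}{S}\Big).
\end{equation}
\end{corollary}

\begin{corollary}\label{cor:speed}
Fix $L,D,\sigma$ and take $\delta=2L$. For any $T\ge1$, let $S=\lceil\sqrt N\rceil$ and $k=\lceil\sqrt T\rceil$. Then Algorithm~\ref{alg} reaches error $LD/\sqrt{NT}$ in $O(\sqrt{NT})$ rounds. On average over the workers, it uses $O(T)$ stochastic gradients and $O(T^{1/2})$ communications per worker.

Conversely, for large $NT$, any algorithm with error $O(1/\sqrt{NT})$ needs a total budget of $\Omega(NT^{1/2})$ communications, whatever $S$ and $k$ are.
\end{corollary}

\begin{remark}
\textbf{Comparison with VRL-SGD.} Theorem 5.1 of \citet{liang} requires $72k^2\gamma^2L^2\le1$, and its bound contains $3D/(T\gamma)+3\gamma L\sigma^2/(2N)+56k\gamma^2\sigma^2L^2$. With $R=T/k$, every admissible $\gamma$ makes this at least a constant times
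\[
\frac{LD}{R}+\sqrt{\frac{LD\sigma^2}{NkR}}+\Big(\frac{LD\sigma}{\sqrt kR}\Big)^{2/3}.
\]
At $S=N$, the first two terms alone already bound $\mathcal E(R)$ up to a constant.
\end{remark}

\begin{remark}
\textbf{Communication Complexity.} Compared with \eqref{eq:old}, the bound \eqref{eq:new} has the same noise term. Its second term is smaller by a factor of order $N^{1/6}$ for every $S\le\sqrt N$. The condition $R\ge2CN/S$ reflects the cost of visiting all workers, which is not charged in \eqref{eq:old}. By Theorem~\ref{thm:low}, a condition of this order is necessary.
\end{remark}

\begin{remark}
\textbf{Linear Speedup.} The speedup in Corollary~\ref{cor:speed} concerns work per worker. Since the workers take turns, the elapsed number of gradient steps is $kR=O(\sqrt N\,T)$. Suppose instead that we demand error $O(1/\sqrt{NT})$ with $kR\le T$, for fixed $L,D,\sigma>0$ and large $N$. The third term of \eqref{eq:rate} then forces $S=\Omega(N)$, and the fourth forces $R=\Omega(\sqrt{NT})$, even in the identical case. For $T\ge N$, this number of rounds is attained with $S=N$, as it is by minibatch SGD and SCAFFOLD.
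\end{remark}

\begin{remark}
\textbf{When Local Steps Help.} For $S=N$, minibatch SGD needs of order $(LD/\epsilon)(1+B/(Nk))$ rounds. By Theorems~\ref{thm:up} and~\ref{thm:low}, for $\epsilon\ll LD$ this can be improved by more than a constant factor exactly when $\delta\ll L$ and $k\gg1+\sigma^2/\epsilon$. The second condition says that one worker can estimate its gradient to the target accuracy many times within a round.
\end{remark}

\section{Conclusion \& Future Work}
Under the assumptions of VRL-SGD, we have determined the number of communication rounds up to absolute constants, for every level of participation. In particular, the rate $O(1/\sqrt{NT})$ with $O(T)$ gradients per worker costs $\Theta(T^{1/2})$ communications per worker.

The results are theoretical, and we report no experiments. The algorithm uses the problem parameters, and the lower bound needs a large dimension. Parameter-free versions, and sharp rates under weak convexity or in fixed dimension, are natural next questions.

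\begin{thebibliography}{99}\small
\bibitem[Arjevani et al.(2023)]{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.
\bibitem[Arora et al.(2023)]{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. \emph{ICML}, 2023.
\bibitem[Asi et al.(2021)]{asi} H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. \emph{ICML}, 2021.
\bibitem[Carmon et al.(2020)]{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
\bibitem[Cheng et al.(2024)]{cheng} Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-IID federated learning simply and provably. \emph{ICLR}, 2024.
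\bibitem[Defazio et al.(2014)]{saga} A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. \emph{NeurIPS}, 2014.
\bibitem[Fang et al.(2018)]{spider} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem[Giles(2008)]{giles} M. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 2008.
\bibitem[Jiang et al.(2025)]{jiang} X. Jiang, A. Rodomanov, S. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327, 2025.
\bibitem[Karimireddy et al.(2020)]{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, A. T. Suresh. SCAFFOLD: stochastic controlled averaging for federated learning. \emph{ICML}, 2020.
\bibitem[Liang et al.(2019)]{liang} X. Liang, S. Shen, J. Liu, Z. Pan, E. Chen, Y. Cheng. Variance reduced local SGD with lower communication complexity. arXiv:1912.12844, 2019.
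\bibitem[Murata and Suzuki(2021)]{murata} T. Murata, T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. \emph{ICML}, 2021.
\bibitem[Nguyen et al.(2017)]{sarah} L. Nguyen, J. Liu, K. Scheinberg, M. Tak\'a\v{c}. SARAH: a novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem[Patel et al.(2022)]{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. \emph{NeurIPS}, 2022.
\bibitem[Peng et al.(2026)]{peng} Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem[Stich(2019)]{stich} S. Stich. Local SGD converges fast and communicates little. \emph{ICLR}, 2019.
\bibitem[Tovmasyan et al.(2026)]{tovmasyan} Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richt\'arik, S. Stich. SCAFFOLD under Hessian similarity: sharp convergence rates. arXiv:2610.35663, 2026.
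\bibitem[Tyurin(2026)]{tyurin26} A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
\bibitem[Tyurin and Richt\'arik(2024)]{tyurin24} A. Tyurin, P. Richt\'arik. On the optimal time complexities in decentralized stochastic asynchronous optimization. \emph{NeurIPS}, 2024.
\bibitem[Wang(2026)]{wang} R. Wang. Hessian-similar optimization with capped participation: lower bounds and virtual masters. arXiv:2610.33835, 2026.
\bibitem[Woodworth et al.(2021)]{woodworth} B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. \emph{COLT}, 2021.
\bibitem[Yu et al.(2019)]{yu} H. Yu, S. Yang, S. Zhu. Parallel restarted SGD with faster convergence and less communication. \emph{AAAI}, 2019.
\end{thebibliography}

\appendix
\section{Proof of the Gradient Estimation Bound}\label{app:est}
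This section bounds the errors $e^t=g^t-\nabla f(x^t)$. We write
\[
\bar\sigma^2=\frac{\sigma^2}{\kappa},\qquad J=\Big\lceil\frac QP\Big\rceil,\qquad M=\sum_{t=0}^{Q-1}\E\|x^{t+1}-x^t\|^2 .
\]
All second moments are finite, by Assumption~\ref{ass} and induction over the finitely many steps. The only facts about the parameters used here are $P\le Q$ and $n_*S\ge4N\ge8$.

\begin{lemma}\label{lem:avg}
Condition on the past. Suppose that $Z_i$ has mean $z_i$ and variance at most $V$, and that the replies are independent given the cohorts. Then $\Avg_n[Z_i]$ has mean $\bar z=\frac1N\sum_iz_i$, and for any vector $w$,
\[
\E\|\Avg_n[Z_i]-\bar z\|^2\le\frac1{nS}\Big(\frac1N\sum_{i=1}^N\|z_i-w\|^2+V\Big).
\]
\end{lemma}
\begin{proof}
List each cohort in random order. Every member is then uniform on $[N]$, which gives the mean. Given the cohorts, the noises $Z_i-z_i$ are independent and centered, so they add at most $V/(nS)$ to the variance.

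Let $v=\frac1N\sum_i\|z_i-\bar z\|^2$. For two distinct members $i,j$ of one cohort, $\E\langle z_i-\bar z,z_j-\bar z\rangle=-v/(N-1)\le0$. Different cohorts are independent. The choice of workers thus adds at most $v/(nS)$. Finally, $v\le\frac1N\sum_i\|z_i-w\|^2$.
\end{proof}

\begin{lemma}\label{lem:root}
The errors at the roots satisfy
\[
P\sum_{j=0}^{J-1}\E\|e^{jP}\|^2\le\frac{\delta^2P^2}{N}M+\frac{18Q\bar\sigma^2}{n_*S}.
\]
\end{lemma}
\begin{proof}
Let $V_j$ and $W_j$ be the values of $\frac1N\sum_i\E\|\Delta_i-\nabla h_i(x^{jP})\|^2$ just before and just after the refresh in iteration $jP$. Lemma~\ref{lem:avg}, with $z_i=\nabla f_i(x^{jP})-\Delta_i$ and $w=\nabla f(x^{jP})$, gives
\begin{equation}\label{eq:rooterr}
\E\|e^{jP}\|^2\le\frac{V_j+\bar\sigma^2}{n_*S}.
\end{equation}

The refresh misses worker $i$ with probability $(1-S/N)^{n_*}\le \exp(-4)\le1/8$, independently of the past. If it does not miss $i$, then
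\[
\Delta_i-\nabla h_i(x^{jP})=\big(G_i(x^{jP})-\nabla f_i(x^{jP})\big)-e^{jP},
\]
and the bracket is conditionally centered. By \eqref{eq:rooterr} and $n_*S\ge8$,
\[
W_j\le\frac{V_j}8+\bar\sigma^2+\frac{V_j+\bar\sigma^2}8\le\frac{V_j}4+2\bar\sigma^2 .
\]
Since $\nabla h_i$ is $\delta$-Lipschitz, for $j\le J-2$ we obtain
\[
V_{j+1}\le2W_j+2\delta^2\E\|x^{(j+1)P}-x^{jP}\|^2\le\frac{V_j}2+4\bar\sigma^2+2\delta^2P\sum_{t=jP}^{(j+1)P-1}\E\|x^{t+1}-x^t\|^2 .
\]
After the warm-up, the vectors $\Delta_i-\nabla h_i(x^0)$ are the noises $a_i-\nabla f_i(x^0)$ minus their average. Hence $V_0\le\bar\sigma^2$. Summing the recursion gives
\[
\sum_{j<J}V_j\le8J\bar\sigma^2+4\delta^2PM .
\]
Insert this in \eqref{eq:rooterr}, multiply by $P$, and use $JP\le2Q$ and $n_*S\ge4N$.
\end{proof}

\begin{lemma}\label{lem:tree}
We have $\sum_{t=0}^{Q-1}\E\|e^t\|^2\le\delta^2A_1M+QA_2$, where
\[
A_1=\frac{P^2}{N}+\sum_{\ell=0}^{H-1}\frac{4^\ell}{n_\ell S},\qquad
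A_2=\frac{\bar\sigma^2}{S}\Big(\frac{18}{n_*}+\sum_{\ell=0}^{H-1}\frac2{n_\ell}\Big).
\]
\end{lemma}
\begin{proof}
Let $u$ have level $\ell$ and parent $u'$. The vectors $x^u$, $x^{u'}$ and $e^{u'}$ are determined before iteration $u$. Apply Lemma~\ref{lem:avg} with $z_i=\nabla f_i(x^u)-\nabla f_i(x^{u'})$, $w=\bar z$ and $V=2\bar\sigma^2$. Here $z_i-\bar z=\nabla h_i(x^u)-\nabla h_i(x^{u'})$. It follows that $e^u-e^{u'}$ is conditionally centered, and that
\begin{equation}\label{eq:edge}
\E\|e^u\|^2\le\E\|e^{u'}\|^2+\frac{\delta^2\E\|x^u-x^{u'}\|^2+2\bar\sigma^2}{n_\ell S}.
\end{equation}

Passing to the parent deletes the lowest nonzero binary digit. The path from $t$ to its root $P\lfloor t/P\rfloor$ therefore meets each level at most once. An index $u$ of level $\ell$ lies on this path only if $u\le t<u+2^\ell$, and each root serves at most $P$ indices. Applying \eqref{eq:edge} along every path gives
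\[
\sum_{t<Q}\E\|e^t\|^2\le P\sum_{j<J}\E\|e^{jP}\|^2+\sum_{\ell<H}\frac1{n_\ell S}\Big(2Q\bar\sigma^2+2^\ell\delta^2\sum_{u<Q\text{ of level }\ell}\E\|x^u-x^{u'}\|^2\Big).
\]
The intervals $[u',u)$ of level $\ell$ are disjoint and have length $2^\ell$. By the Cauchy--Schwarz inequality, the innermost sum is at most $2^\ell M$. Lemma~\ref{lem:root} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:up}}\label{app:up}
\paragraph{The error.} Smoothness and $\gamma L\le1/2$ give
\begin{equation}\label{eq:descent}
f(y^{t,s+1})\le f(y^{t,s})-\frac\gamma2\|\nabla f(y^{t,s})\|^2-\frac\gamma4\|v^{t,s}\|^2+\frac\gamma2\|v^{t,s}-\nabla f(y^{t,s})\|^2 .
\end{equation}
For $s\ge1$, with $i$ the worker that takes the local steps,
\begin{align*}
v^{t,s}-\nabla f(y^{t,s})={}&e^t+\big[\nabla h_i(y^{t,s})-\nabla h_i(x^t)\big]\\
&+\big[\big(G_i(y^{t,s};b)-\nabla f_i(y^{t,s})\big)-\big(c^t-\nabla f_i(x^t)\big)\big].
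\end{align*}
The two noises in the last bracket are uncorrelated, so
\[
\E\|v^{t,s}-\nabla f(y^{t,s})\|^2\le3\E\|e^t\|^2+3\delta^2\E\|y^{t,s}-x^t\|^2+\frac{6\sigma^2}b .
\]
This also holds for $s=0$, where the left side is $\E\|e^t\|^2$.

Put $U=\sum_{t<Q}\sum_{s<\tau}\E\|v^{t,s}\|^2$. For every $s\le\tau$ we have $\|y^{t,s}-x^t\|^2\le\gamma^2\tau\sum_{r<\tau}\|v^{t,r}\|^2$. Therefore
\[
\sum_{t<Q}\sum_{s<\tau}\E\|y^{t,s}-x^t\|^2\le\gamma^2\tau^2U,\qquad M\le\gamma^2\tau U .
\]
Sum \eqref{eq:descent} over $t$ and $s$, multiply by $2/\gamma$ and apply Lemma~\ref{lem:tree}:
\begin{equation}\label{eq:master}
\sum_{t<Q}\sum_{s<\tau}\E\|\nabla f(y^{t,s})\|^2\le\frac{2D}\gamma+Q\tau\Big(\frac{6\sigma^2}b+3A_2\Big)-\Big(\frac12-3\theta^2(1+A_1)\Big)U .
\end{equation}

By the choice of parameters, $\theta^2\le1/16$, $\theta^2P^2/N\le1/16$, and
\[
\theta^2\sum_{\ell<H}\frac{4^\ell}{n_\ell S}\le\frac1{60}\sum_{\ell<H}2^{(\ell-H)/2}\le\frac{2.5}{60}=\frac1{24}.
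\]
Thus $\theta^2(1+A_1)\le1/6$, and the last term of \eqref{eq:master} can be dropped. Next, $\bar\sigma^2/S\le\beta\epsilon$ and $\sum_{\ell\ge0}2^{-\ell/2}\le3.5$ give
\[
A_2\le\epsilon\Big(\frac{18}{432}+\frac7{168}\Big)=\frac\epsilon{12}.
\]
Finally, $6\sigma^2/b\le\epsilon/4$ and $2D/(\gamma Q\tau)\le\epsilon/2$. Dividing \eqref{eq:master} by $Q\tau$ proves the error bound.

\paragraph{The number of rounds.} The warm-up takes $\lceil N/S\rceil\le2N/S$ rounds. If $\tau\ge2$ then $\tau b\le k$, so the local phases take at most $Q$ rounds.

Since $P>\frac12\min\{Q,\sqrt N/(4\theta)\}$, we have $J\le3+8\theta Q/\sqrt N$. Also $J\le Q$. The number of rounds spent at the roots is therefore
\[
2n_*J\lesssim\frac NSJ+\beta J\lesssim\frac NS+Q\Big(\frac{\theta\sqrt N}S+\beta\Big).
\]
At most $Q/2^\ell$ iterations have level $\ell$. The number of rounds spent on differences is therefore at most
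\[
2Q\sum_{\ell<H}\frac{n_\ell}{2^\ell}\lesssim Q\Big(1+\frac{\theta^2P}S+\beta\Big)\le Q\Big(1+\frac{\theta\sqrt N}S+\beta\Big).
\]
Now use $Q\le1+32LD/(\tau\epsilon)$ and $\theta/\tau=\delta/(8L)$. The total number of rounds is
\[
\lesssim\frac NS+\Big(1+\frac{\sqrt N}S+\beta\Big)+\frac{LD}\epsilon\Big(\frac1\tau+\frac{\delta\sqrt N}{LS}+\beta\Big).
\]
The middle bracket is absorbed by the other terms, because $N/S\ge1$ and $LD/\epsilon\ge1/2$. Moreover $1/\tau\le\min\{1,2b/k\}+\delta/L$, $b\le25B$ and $\beta\le3B/(Sk)$. Hence the total is $\lesssim\mathcal R(\epsilon)$. \qed

\section{Construction of the Hard Functions}\label{app:hard}
The auxiliary symbols in Appendices~\ref{app:hard}--\ref{app:low} are independent of those of the algorithm. Fix a smooth nondecreasing function $\Psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[4/5,\infty)$. Let $m,n\ge1$ and $p>n$, and write $x=(x_1,\dots,x_m)$ with $x_j\in\mathbb R^p$. For each block $j$, take orthonormal \emph{hidden vectors} $w_{j,1},\dots,w_{j,n}\in\mathbb R^p$. Put
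\[
\rho(z)=\frac z{\sqrt{1+\|z\|^2}},\qquad u_j=\frac1{\sqrt n}\sum_{a=1}^nw_{j,a},\qquad q_j=\langle u_j,\rho(x_j)\rangle,\qquad\psi_j=\Psi(q_j),\qquad\psi_0=1 .
\]
For a \emph{label} $a\in[n]$, define
\begin{align*}
F(x)&=\frac{\|x\|^2}{40}-\sum_{j=1}^m\psi_{j-1}(1+q_j),\\
F_a(x)&=\frac{\|x\|^2}{40}-\sum_{j=1}^m\psi_{j-1}\big(1+\sqrt n\langle w_{j,a},\rho(x_j)\rangle\big),\\
\tilde F_a(x)&=F(x)-\sum_{j=1}^m\omega_j\langle\sqrt n\,w_{j,a}-u_j,\rho(x_j)\rangle,\qquad\text{where }\omega_j=\psi_{j-1}\prod_{l=j}^{m-1}(1-\psi_l).
\end{align*}
Both families average to $F$ over $a$. The $F_a$, which follow \citet{peng}, will be local objectives. The $\tilde F_a$ will be sample losses. The \emph{$j$-truncation} of $F_a$ or $\tilde F_a$ is obtained by replacing $\psi_l$ by $0$ for all $l\ge j$.

\begin{lemma}\label{lem:hard}
There is an absolute constant $\Lambda\ge1$ such that the following hold.
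\begin{itemize}
\item[(a)] $F(0)-\inf F\le2m$.
\item[(b)] $\nabla F$ is $\Lambda$-Lipschitz, and every $\nabla F_a$ is $\Lambda\sqrt n$-Lipschitz.
\item[(c)] $\|\nabla\tilde F_a(x)-\nabla F(x)\|^2\le\Lambda(n-1)$ for all $a$ and $x$.
\item[(d)] If $q_m<4/5$, then $\|\nabla F(x)\|\ge1/200$.
\item[(e)] For $j\in[m]$, the $j$-truncations of $F_a$ and $\tilde F_a$ involve no hidden vectors other than $w_{j,a}$ and those of blocks $1,\dots,j-1$. If $q_l<3/4$ at $x$ for all $l\ge j$, they agree with $F_a$ and $\tilde F_a$, respectively, near $x$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $F(0)\le0$ and $F\ge-2m$.

(b) For a unit vector $w$, let $\phi(z)=\langle w,\rho(z)\rangle$, $s=(1+\|z\|^2)^{-1/2}$ and $y=\rho(z)$. Then
\[
\nabla\phi=s(I-yy^\top)w,\qquad\nabla^2\phi=-s^2\big(wy^\top+yw^\top+\phi I-3\phi\,yy^\top\big).
\]
Hence $|\phi|\le1$, $\|\nabla\phi\|\le1$ and $\|\nabla^2\phi\|\le6$. The functions $\Psi,\Psi',\Psi''$ are bounded. By the product rule, each summand of $F$ has Hessian norm $\lesssim1$, and each summand of $F_a$ has Hessian norm $\lesssim\sqrt n$. The summands with even $j$ depend on disjoint sets of blocks, and so do those with odd $j$. Summing therefore costs at most a factor $2$.

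(c) Let $\phi_j=\langle\sqrt n\,w_{j,a}-u_j,\rho(x_j)\rangle$. Since $\|\sqrt n\,w_{j,a}-u_j\|^2=n-1$, both $|\phi_j|$ and $\|\nabla\phi_j\|$ are at most $\sqrt{n-1}$.

Consider independent coins $0,\dots,m-1$ with success probabilities $\psi_0,\dots,\psi_{m-1}$. Then $\omega_j$ is the probability that coin $j-1$ is the last success, so $\sum_j\omega_j=1$. Let $c_l$ be the partial derivative of $\sum_j\omega_j\phi_j$ in $\psi_l$, with the $\phi_j$ held fixed. This is the change in expectation when coin $l$ is switched from failure to success. The switch matters only if all later coins fail, so
\[
|c_l|\le2\sqrt{n-1}\prod_{r=l+1}^{m-1}(1-\psi_r).
\]
By the chain rule,
\[
\nabla F-\nabla\tilde F_a=\sum_{j=1}^m\omega_j\nabla\phi_j+\sum_{l=1}^{m-1}c_l\Psi'(q_l)\nabla q_l .
\]
The first sum has norm at most $\sqrt{n-1}$. The vectors $\nabla q_l$ lie in different blocks and have norm at most $1$. Also $(\Psi')^2\le2\|\Psi''\|_\infty\Psi$, as for any nonnegative function on $\mathbb R$ with bounded second derivative. The squared norm of the second sum is thus at most
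\[
8(n-1)\|\Psi''\|_\infty\sum_{l=1}^{m-1}\omega_{l+1}\le8(n-1)\|\Psi''\|_\infty .
\]

(d) Let $j\ge1$ be the first index with $q_j<4/5$, so that $\psi_{j-1}=1$. Write $q=q_j$, $u=u_j$, $y=\rho(x_j)$ and $s=(1+\|x_j\|^2)^{-1/2}$. Then
\[
\nabla_{x_j}F=-\alpha s(u-qy)+\frac y{20s},
\]
where $\alpha=1+\Psi'(q)(1+q_{j+1})\ge1$ if $j<m$, and $\alpha=1$ if $j=m$. Using $\|y\|^2=1-s^2$, we get
\begin{equation}\label{eq:test}
\langle\nabla_{x_j}F,y-u\rangle=\alpha s(1-q^2-qs^2)+\frac{1-s^2-q}{20s}.
\end{equation}
Since $q^2\le\|y\|^2$, we have $s^2\le1-q^2$. Hence $1-q^2-qs^2\ge(1-q^2)(1-|q|)\ge0$.

If $|q|\le4/5$, this product is at least $9/125>1/20$, and \eqref{eq:test} is at least $(1-q)/(20s)\ge1/100$. If $q<-4/5$, the second term of \eqref{eq:test} alone is at least $1/25$. The claim follows from $\|y-u\|\le2$.

(e) After truncation, all summands with index greater than $j$ vanish, and $\omega_j=\psi_{j-1}$. The two occurrences of $u_j$ in $\tilde F_a$ therefore cancel. The weights $\omega_l$ with $l<j$ involve only $\psi_0,\dots,\psi_{j-1}$. This proves the first claim. The second holds because $q_l<3/4$ implies that $\psi_l=0$ near $x$.
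\end{proof}

\section{Proof of the Bound on Progress per Round}\label{app:prog}
Let $\nu=\lfloor n/2\rfloor+1$. We consider two kinds of oracles.
\begin{itemize}
\item[(I)] Every evaluation returns $\nabla\tilde F_a(x)$ for a fresh uniform label $a$. Set $r=k$.
\item[(II)] Here $n\ge2$. Each worker either has a fixed label $a$ and receives $\nabla F_a(x)$, or has no label and receives $0$. Set $r=2$.
\end{itemize}

\begin{lemma}\label{lem:prog}
Suppose that $R\min\{Sr,r+\nu\}<m\nu$, and let $p=n+1250\,m(NkR+1)$. For every algorithm with $R$ rounds there are hidden vectors for which $\E\|\nabla F(\hat x)\|^2\ge1/80000$.
\end{lemma}
\begin{proof}
In the spirit of \citet{carmon}, draw the $m$ orthonormal frames independently and uniformly. Fix the random bits of the algorithm and the labels of all $NkR$ potential evaluations. These are independent of the frames.

\emph{Step 1: an ideal run.} A \emph{state} is a pair $(j,A)$ with $j\ge1$, $A\subseteq[n]$ and $|A|<\nu$. We call $j$ its \emph{frontier} and $(j-1)\nu+|A|$ its \emph{potential}. The state \emph{knows} all hidden vectors of the blocks before $j$, and the vectors $w_{j,a}$ with $a\in A$. Whenever an operation below produces $|A|\ge\nu$, the pair is replaced by $(j+1,\emptyset)$.

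The global state starts at $(1,\emptyset)$. A round proceeds as follows.
\begin{itemize}
\item Every worker starts in the global state.
\item A worker in state $(j,A)$ that makes an evaluation with label $a$ receives the gradient of the $j$-truncation, and moves to $(j,A\cup\{a\})$. Workers without a label receive $0$ and do not move.
\item The new global state consists of the largest frontier among the workers and the union of the sets $A$ of the workers at that frontier.
\end{itemize}
By Lemma~\ref{lem:hard}(e), a reply involves only the query and vectors known to the worker's new state. The new global state knows every vector known to any worker.

\emph{Step 2: the potential grows slowly.} One evaluation raises a worker's potential by at most $1$. In case (II) we have $\nu\ge2$ and the label is fixed, so only the first two evaluations of a round can change the worker's state. In both cases a worker gains at most $r$ per round.

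Let $\Phi$ and $\Phi'$ be the global potentials before and after a round. Let $j$ be the largest frontier among the workers at its end. Some worker has potential at least $(j-1)\nu$, so
\[
\Phi'\le j\nu\le\Phi+r+\nu .
\]
We also have $\Phi'\le\Phi+Sr$. Indeed, if $j$ is the old frontier, the union adds at most $Sr$ labels. Otherwise $(j-1)\nu>\Phi$, and at most $S$ workers are at frontier $j$. Each of them satisfies $(j-1)\nu+|A|\le\Phi+r$, and hence $|A|\le r$. Use the former inequality for one of them and the latter for the others.

By the hypothesis, all potentials stay below $m\nu$. Every frontier is therefore at most $m$, and the ideal run is well defined.

\emph{Step 3: unknown vectors cannot be guessed.} Fix a round, a worker, an evaluation number and a state $(j,A)$. Consider the event that this evaluation takes place in the ideal run, with the worker in state $(j,A)$ just before it. To decide this event, and to compute the query $x$ on it, simulate the earlier rounds and this worker's earlier evaluations in the current round. By Step 1, if the simulation needs a vector not known to $(j,A)$, the event fails. So the event, and $x$ on it, are functions of the vectors known to $(j,A)$.

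Condition on these vectors and let $l\ge j$. Split the sum defining $u_l$ into its known part $u_l'$ and its unknown part $u_l''$. Since $|A|\le n/2$, we have $\|u_l'\|\le1/\sqrt2$. The vector $u_l''$ has norm at most $1$, and its law is rotation invariant in a subspace of dimension at least $p-n$. Thus $\E\langle u_l'',\rho(x_l)\rangle^2\le1/(p-n)$. As $3/4-1/\sqrt2>1/25$, Chebyshev's inequality bounds the conditional probability of $q_l\ge3/4$ by $625/(p-n)$. The same argument applies to the output $\hat x$ with the final global state.

Average over the states, and take a union bound over the $m$ blocks and the at most $NkR+1$ points. With probability at least $1/2$, every query and the output satisfy $q_l<3/4$ for all $l$ at or beyond the respective frontier.

\emph{Step 4: the real run.} On this event, Lemma~\ref{lem:hard}(e) and induction over the evaluations show that the real run equals the ideal run. The output then has $q_m<3/4$, so $\|\nabla F(\hat x)\|\ge1/200$ by Lemma~\ref{lem:hard}(d). Averaging over all randomness gives $\E\|\nabla F(\hat x)\|^2\ge1/80000$. Some fixed choice of frames achieves at least this average.
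\end{proof}

\section{Proof of Theorem \ref{thm:low}}\label{app:low}
Take $c_0=1/(2\cdot10^6\Lambda)$, and consider an algorithm with $R$ rounds and error $\epsilon\le c_0LD$. We treat the three summands of \eqref{eq:rounds} separately.

\paragraph{The term $N/S$.} Let $d=1$ and use exact gradients. Choose a worker $I$ and a sign $\zeta$ independently and uniformly, and set
\[
f_i(x)=\frac L2x^2-\mathbf 1\{i=I\}\,N\zeta\sqrt{2LD}\,x .
\]
Every $h_i$ is linear, the gap is $D$, and $f'(x)=Lx-\zeta\sqrt{2LD}$.

Suppose that $RS\le N/2$. With probability at least $1/2$, worker $I$ is not contacted in the run in which all losses equal $Lx^2/2$. On this event the real run is the same, so its output is independent of $\zeta$. Hence $\E|f'(\hat x)|^2\ge LD>\epsilon$, a contradiction. Therefore
\begin{equation}\label{eq:needle}
1\le N/S<2R .
\end{equation}

\paragraph{Rescaling.} Let $\eta^2=10^6\epsilon$. For $\lambda>0$, replace each function $\varphi$ of Appendix~\ref{app:hard} by $x\mapsto(\eta^2/\lambda)\varphi(\lambda x/\eta)$. This multiplies gradients by $\eta$, and Lipschitz constants of gradients by $\lambda$. By Lemma~\ref{lem:hard}(a), the gap is at most $D$ if
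\[
m=\Big\lfloor\frac{\lambda D}{2\eta^2}\Big\rfloor .
\]
In each instance below, $f$ is the rescaled $F$ times a factor in $[2/3,1]$. Since $(4/9)\eta^2/80000>\epsilon$, Lemma~\ref{lem:prog} implies
\begin{equation}\label{eq:count}
R\ge m\max\Big\{\frac\nu{Sr},\frac\nu{r+\nu}\Big\}.
\end{equation}
This holds trivially if $m=0$.

\paragraph{The term with $L$.} Give every worker the rescaled sample losses $\tilde F_a$, with $a$ uniform. Take
\[
\lambda=\frac L\Lambda,\qquad n=1+\Big\lfloor\frac{\sigma^2}{\Lambda\eta^2}\Big\rfloor .
\]
Assumption~\ref{ass} holds by Lemma~\ref{lem:hard}(b) and (c). This is an identical instance, so it is admissible for every $\delta$. The choice of $c_0$ gives $m\ge1$, and hence $m\gtrsim LD/\epsilon$. Also $\nu>n/2\gtrsim B$. With $r=k$, \eqref{eq:count} yields
\[
R\gtrsim\frac{LD}\epsilon\Big(\frac B{Sk}+\min\Big\{1,\frac Bk\Big\}\Big).
\]
This also proves the statement about the identical case.

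\paragraph{The term with $\delta$.} Assume $\delta>0$ and use exact gradients. For $n\in\{2,N\}$, give each rescaled $F_a$ to $\lfloor N/n\rfloor$ workers, with $\lambda=\delta/(2\Lambda\sqrt n)$. If a worker is left over, give it the zero function. Then $f$ is the rescaled $F$ times $n\lfloor N/n\rfloor/N\ge2/3$.

By Lemma~\ref{lem:hard}(b), all $\nabla f_i$ and $\nabla f$ are Lipschitz with constant $\delta/2\le L$. Every $\nabla h_i$ is thus $\delta$-Lipschitz, and the instance is admissible. Moreover, $m+1\gtrsim\delta D/(\sqrt n\,\epsilon)$.

With $r=2$, \eqref{eq:count} gives $R\ge m/2$ for $n=2$, and $R\ge mN/(4S)$ for $n=N$. These two bounds imply, respectively,
\[
\frac{\delta D}\epsilon\lesssim R+1,\qquad\frac{\delta D\sqrt N}{\epsilon S}\lesssim R+\frac NS .
\]
By \eqref{eq:needle}, both right-hand sides are $\lesssim R$. Adding the bounds for the three summands proves $\mathcal R(\epsilon)\lesssim R$. \qed

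\section{Proof of Corollaries \ref{cor:rate} and \ref{cor:speed}}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We may assume $c\le1\le C$. Define
\[
\mathcal R_0(\epsilon)=\frac{LD}{k\epsilon}+\frac{\delta D}\epsilon\Big(1+\frac{\sqrt N}S\Big)+\frac{LD\sigma^2}{Sk\epsilon^2}+\min\Big\{\frac{LD}\epsilon,\frac{LD\sigma^2}{k\epsilon^2}\Big\}.
\]
Substituting $B=1+\sigma^2/\epsilon$ shows that $\frac12\mathcal R_0\le\mathcal R-N/S\le2\mathcal R_0$. Each nonzero term of $\mathcal R_0$ equals $R$ when $\epsilon$ is the corresponding term of $\mathcal E(R)$, and its product with $\epsilon$ is nonincreasing in $\epsilon$. So for every $a\ge1$,
\[
\mathcal R_0\big(a\mathcal E(R)\big)\le\frac{4R}a,\qquad\text{and}\qquad\mathcal R_0(\epsilon)\ge aR\quad\text{if }\epsilon\le\frac{\mathcal E(R)}{4a}.
\]

For the lower bound, take $a=4/c$ and $\epsilon=\min\{c_0LD,\mathcal E(R)/(4a)\}$. By Theorem~\ref{thm:low}, error $\epsilon$ needs at least $c\mathcal R_0(\epsilon)/2\ge2R$ rounds. The same argument with $\delta=0$ covers the identical case.

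For the upper bound, take $\epsilon=16C\mathcal E(R)$. If $\epsilon\ge2LD$, output $x^0$. Otherwise Algorithm~\ref{alg} reaches error $\epsilon$ within $CN/S+2C\mathcal R_0(\epsilon)\le R$ rounds. In both cases the error is at most $\min\{2LD,\epsilon\}$. Setting $\delta=2L$ gives \eqref{eq:new}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:speed}]
With $\epsilon=LD/\sqrt{NT}$ we have $B=O(\sqrt{NT})$ and $Sk\ge\sqrt{NT}$. Hence $\mathcal R(\epsilon)=O(\sqrt{NT})$, and Theorem~\ref{thm:up} gives $R=O(\sqrt{NT})$. In total there are at most $SR=O(N\sqrt T)$ communications and $kSR=O(NT)$ gradient evaluations. Dividing by $N$ proves the first part.

An algorithm that makes at most $W$ communications in total can be run in $W$ rounds with $S=1$, by contacting the workers of each round one after another. Theorem~\ref{thm:low} with $S=1$ and $\delta=2L$ gives $W\gtrsim\sqrt N\,LD/\epsilon$ for every $k$ and every $\epsilon\le c_0LD$. For $\epsilon=O(1/\sqrt{NT})$, this is $\Omega(N\sqrt T)$.
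\end{proof}

\end{document}
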